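# The Quantum Query Complexity of Learning Majority Juntas at Every Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function on $n$ variables is promised to be a known symmetric function $h$ of $k$ hidden variables, and we must find these variables by membership queries. When $h$ is majority, Belovs gave a quantum algorithm with $O(k^{1/4})$ queries, and Krivcenko, Nguyen and de Wolf showed that $\Theta(\log k)$ is optimal. We ask what remains of these savings if the state is measured completely after every $r$ rounds of parallel queries, with unlimited classical feedback between the measurements.

We prove that, for every fixed $r\ge1$ and all $n$ large enough in terms of $k$, the complexity of learning majority is $\Theta(k^{1/(2r)})$. In particular, $k^{1/4}$ is optimal at depth two. For such $n$, the depth needed to achieve polylogarithmic complexity is $\Theta(\log k/\log\log k)$. For $r\ge 2$ our algorithm uses no feedback, and without feedback our lower bound holds already for $n\ge 2k$.

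At depth one we treat every non-constant symmetric $h$. Again for large $n$, biased Fourier sampling is optimal up to a factor $O(\log k)$ among all adaptive prepare-and-measure algorithms.

## 1 Introduction

In exact learning, an unknown function from a known class is identified by evaluating it at chosen points. Some quantum speed-ups for this task need only one query, as in the Bernstein–Vazirani algorithm [5]. Others keep a state coherent through a long sequence of queries. It is natural to ask whether this coherence can be replaced by making many queries at once, or by measuring often and using the outcomes to choose the next experiment.

Both substitutes have been studied for other problems. Zalka [19] and Jeffery, Magniez and de Wolf [14] analysed parallel queries for search and element distinctness. Girish, Sinha, Tal and Wu [9] separated $r$ rounds of queries from $r-1$. Chia, Chung and Lai [6] and Coudron and Menda [7] constructed oracles for which classical feedback cannot compensate for small quantum depth. Tight bounds for algorithms that make a limited number of queries between measurements appear in [18, 11, 1].

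**The problem and related work.** We consider the problem $L_h$ studied by Belovs [3]. A symmetric function $h$ of $k$ bits is known, and a $k$-subset $A\subseteq[n]$ is hidden. A query is a set $S\subseteq[n]$, and the answer is the value of $h$ on inputs of weight $|S\cap A|$. The task is to find $A$. Classically this takes $\Omega(k\log(n/k))$ queries. The quantum complexity is bounded independently of $n$, and the quantity of interest in [3] is its limit as $n\to\infty$.

For majority, Belovs proved an upper bound of $O(k^{1/4})$. Montanaro and Shao [16] obtained it by amplitude amplification. Recently, Krivcenko, Nguyen and de Wolf [15] showed that the complexity is $\Theta(\log k)$. All these algorithms make their queries one after another.

Belovs also proved that one round of parallel queries requires $\Omega(\sqrt k)$ queries for majority and exact-half. He pointed out that this leaves room for general *prepare-and-measure* algorithms. Such an algorithm prepares a state, applies a tensor power of the oracle, measures, and repeats with a state that depends on the earlier outcomes. We know of no previous bound for majority that is polynomial in $k$ and covers these algorithms, or covers two rounds of queries.

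**Our contribution.** Say that an algorithm has *depth* $r$ if it measures its entire state after at most $r$ rounds of parallel queries, and does so as many times as it likes.

In Section 5, we prove that learning majority at depth $r$ takes $\Omega(k^{1/(2r)})$ queries, with a constant independent of $r$, provided $n\ge2^{ck^3}$ for an absolute constant $c$. In Section 3, we give algorithms with $O(r^2k^{1/(2r)})$ queries for every $n$. Thus, in the limit $n\to\infty$, the complexity is $\Theta(k^{1/(2r)})$ for each fixed $r$. The bound $O(k^{1/4})$ of [3] is attainable in two rounds, and cannot be improved at that depth by any amount of classical feedback. Polylogarithmic complexity requires depth $\Omega(\log k/\log\log k)$, and this depth suffices.

In Section 6, for the same range of $n$, we determine the prepare-and-measure complexity of every non-constant symmetric function up to a logarithmic factor. In Section 7, we consider algorithms that measure only once. For these we prove the stronger bound $\Omega(rk^{1/(2r)})$, assuming only $n\ge2k$ and $r\le\frac12\ln k$.

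**Previous techniques.** The lower bounds in [3, 15] for adaptive algorithms use the adversary bound, which does not distinguish between depths. The non-adaptive bound in [3] finds two nearby sets that a fixed state fails to distinguish. It uses the fact that a query is rarely close to the majority threshold. With feedback this is false, since a classical binary search finds queries that lie exactly at the threshold.

The closest precedent for our method is the analysis of search by Sun and Zheng [18]. They measure progress by the variance of the square root of the posterior distribution, and reveal extra information whenever the posterior becomes irregular. Revealing information to restore regularity is also standard in lifting theorems [10].

**Our techniques.** We track the *energy* of the square root of the posterior. Informally, it counts the elements of $A$ that have been found, much as the index of an irreducible submodule does in [3]. The argument has three parts.

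First, a commutator estimate in the spirit of Putnam [17] limits how strongly a state can concentrate near the threshold. It shows that a round of $T$ queries can be replaced by a smoothed round that multiplies the energy by roughly $T^2$. This gives the exponent $1/(2r)$.

Second, energy gained before a measurement must not be multiplied again after it. To ensure this, we run extra copies of the coming computation, stop each at some round, and measure the sets it is about to query. For every element of $A$, we reveal which of these sets contain it. This discloses at least $k$ bits, but when $n$ is large it is almost useless for identifying the elements. It also removes the part of the energy that the queries could have exploited.

Third, we perform these extra runs only while they lower a potential. When none of them does, the coming computation gains energy as if it had started from nothing. Energy therefore multiplies between measurements, but only adds across them.

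Our algorithm locates the threshold along a random chain of sets and then reads $A$ off in the Fourier basis. A similar plan is used in [15] for queries over the reals, by way of gradient estimation. Here we cannot afford the rounds needed to uncompute the search, and we show that it can be left in place.

## 2 Preliminaries

We write $\mathbf 1[\cdot]$ for an indicator and $\mathrm{Bin}(m,p)$ for a binomial random variable. For $p\in[1/4,3/4]$, it takes each value with probability $O(1/\sqrt m)$. All implied constants are absolute unless $r$ is said to be fixed.

**Formulation of the problem.** Let $h(x)$ denote the value of $h$ on inputs of weight $x$. We assume that $h$ is non-constant and, complementing it if necessary, that $h(0)=0$. Let
$$\partial h=\{x\in\{0,\dots,k-1\}: h(x)\ne h(x+1)\}.$$
For majority, $h(x)=1$ iff $x\ge\theta$, where $\theta=\lceil k/2\rceil$. In the problem $L_h^n$, the oracle is $f_A(S)=h(|S\cap A|)$, and $A$ must be output with probability at least $2/3$.

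**Query depth.** A *round of width $T$* is one application of the $T$-th tensor power of the oracle. We work in the Hadamard basis of the answer qubits. A basis state $q$ of the query registers then specifies $T$ sets, and the round multiplies it by the product of the signs $(-1)^{f_A(S)}$ over these sets. A query that is switched off is represented by $S=\emptyset$.

A *block of depth $r$* is a circuit
$$U_0\to O^{\otimes T_1}\to U_1\to\cdots\to O^{\otimes T_r}\to U_r,$$
applied to a fixed state and followed by a measurement of all qubits. The widths $T_j\ge1$ and the unitaries $U_j$ do not depend on $A$. An *algorithm of depth $r$* runs a sequence of blocks of depth at most $r$, each chosen as a function of the previous outcomes. Its cost is the largest possible total number of queries.

Let $H_r(L_h^n)$ be the least cost of such an algorithm, and let $P_r(L_h^n)$ be the least cost with a single block. Thus $H_r\le P_r$. The quantity $P_1$ is the non-adaptive complexity, and $H_1$ is the prepare-and-measure complexity.

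**Fourier sampling.** Let $\pi$ be a distribution on a finite set, and put $|\pi\rangle=\sum_a\sqrt{\pi(a)}|a\rangle$. Suppose $n$ registers are in the possibly subnormalised state
$$\sum_u\sqrt{\pi(u_1)\cdots\pi(u_n)}\,\varphi(u)|u\rangle,$$
where $\varphi$ is real and depends only on the coordinates in $A$. Test each register for being $|\pi\rangle$, and *report* those that fail the test. Only elements of $A$ are reported. An element $x\in A$ is missed with probability $\mathbb E[(\mathbb E_x\varphi)^2]$, where $\mathbb E_x$ averages over $u_x$.

In *$p$-biased Fourier sampling* (see [2] for $p=1/2$), $\pi$ is the Bernoulli distribution with mean $p$, and $\varphi=(-1)^{f_A}$. This takes one query, and it reports each element of $A$ with probability
$$4p(1-p)\Pr[\mathrm{Bin}(k-1,p)\in\partial h].\tag{1}$$

**Comparing two processes.** We need a form of the subadditivity of the squared Hellinger distance (cf. [13]).

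**Lemma 1.** *Two finite random processes start from the same distribution. Given the past $\omega$, they take their next step according to $\mathsf K_\omega$ and $\mathsf K'_\omega$, respectively. Let $d(\omega)=1-\sum_o\sqrt{\mathsf K_\omega(o)\mathsf K'_\omega(o)}$. If the expected sum of $d$ along the second process is at most $1/4000$, then the total variation distance between the processes is at most $0.15$.*

*Proof.* Define a third process. It uses $\mathsf K'$ while the sum of $d$, including the current step, is at most $1/200$. From the first violation on, it uses $\mathsf K$. By Markov's inequality, it is within $0.05$ of the second process.

Compare it now with the first process. If an amount $b$ of the allowance $1/200$ is unused, the Bhattacharyya coefficient of their futures is at least $1-b$. This follows by backward induction from $(1-d)(1-(b-d))\ge1-b$. Hence their distance is at most $\sqrt{2/200}=0.1$. ∎

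## 3 Algorithms for the Majority Function

In this section, we prove the upper bounds.

**Theorem 2.** *Let $h$ be majority and $n\ge k$. Then $H_1(L_h^n)=O(\sqrt k)$, and $P_r(L_h^n)=O(r^2k^{1/(2r)})$ for all $r\ge2$.*

We may assume that $k$ exceeds any given constant, since otherwise $O(1)$ Fourier samples suffice.

We use two simple observations. First, an unbiased Fourier sample of majority is non-empty with probability at least $3/4$, and its distribution is invariant under permutations of $A$. So, for any $b\le k/2$, one round of $O(b)$ queries finds a $b$-subset $A_0\subseteq A$ with probability $0.99$.

Second, known elements allow us to shift the threshold. Let $Z_d$ consist of the first $d$ elements of $A_0\setminus S$, or of all of them if there are fewer. If $|A_0\setminus S|\ge w$ and $1\le\theta-|S\cap A|\le w$, then
$$\prod_{d=1}^w(-1)^{f_A(S\cup Z_d)}=(-1)^{w+1-\theta}(-1)^{|S\cap A|}.\tag{2}$$

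**Depth one.** In a first block, find $A_0$ of size $w=\lceil20\sqrt k\rceil$. In a second block, apply the left-hand side of (2) to the uniform superposition of all $S\subseteq[n]\setminus A_0$. By Chebyshev's inequality, (2) holds for all but a $1/300$ fraction of these sets. As in [5], a Hadamard transform then gives $A\setminus A_0$ with probability at least $(1-2/300)^2$.

**Depth $r\ge2$.** Let $\lambda\ge2$ be a constant chosen below, and put
$$T=\lceil\lambda k^{1/(2r)}\rceil,\qquad R=\lceil\sqrt k/T\rceil,\qquad w=8T,\qquad\alpha=2/\sqrt k.$$
For large $k$ we have $T\le\sqrt k$. Hence $R\le2\sqrt k/T\le T^{r-1}/2$, and $R+2\le(T+1)^{r-1}$.

In the first round, find a set $A_0\subseteq A$ of size $8w$. In parallel, start $O(r)$ independent copies of the following procedure. All its measurements can be deferred to the end of the block.

Give each $x\in[n]$ a label $u_x\in\{0,\dots,R+1\}$ in the state $|\pi\rangle$, where
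$$\pi(0)=\pi(R+1)=\tfrac12-\alpha,\qquad \pi(j)=2\alpha/R\quad(1\le j\le R).$$
For $0\le j\le R$, let $S_j=\{x:u_x\le j\}$ and $X_j=|S_j\cap A|$. Let $j^*$ be the largest $j$ with $X_j<\theta$, or $-1$ if there is none.

1. In rounds $1,\dots,r-1$, find $j^*$ by $(T+1)$-ary search, with $T$ queries per round. The answers are determined by $j^*$, so only the labels and $j^*$ need be kept. Measure $j^*$.
2. Call the copy *good* if $0\le j^*<R$, and discard it otherwise. By Chebyshev's inequality, it is good with probability at least $7/8$.
3. In round $r$, apply the left-hand side of (2) with $S=S_{j^*}$. Then test the label registers as in Section 2.

We claim that, for any $A_0$ and any $x\in A$, the probability that the copy is good and misses $x$ is $O(1/T)$.

Let $\varphi_j$ be $\mathbf 1[j^*=j]$ times the sign applied in step 3. The probability in question is $\sum_{j=0}^{R-1}\mathbb E[(\mathbb E_x\varphi_j)^2]$. Let $X_j^{-}$ be the count $X_j$ with $x$ left out, and define
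$$\tilde\varphi_j=\mathbf 1[X_j^-\le\theta-2,\ X_{j+1}^-\ge\theta]\,(-1)^{w+1-\theta+X_j}.$$
The indicator does not depend on $u_x$, and it implies $j^*=j$. Also, $|\mathbb E(-1)^{\mathbf 1[u_x\le j]}|\le2\alpha$. Therefore $\sum_j\mathbb E[(\mathbb E_x\tilde\varphi_j)^2]\le4\alpha^2=O(1/T)$.

It remains to show that $\sum_j\mathbb E[(\varphi_j-\tilde\varphi_j)^2]=O(1/T)$. The two functions differ only if $j^*=j$ and one of the following events occurs.

- *$X_j=\theta-1$ or $X_{j+1}=\theta$.* Summed over $j$, this has probability $O(R/\sqrt k)=O(1/T)$.
- *$|A_0\setminus S_R|<w$.* This event does not depend on $j$, and has probability $O(1/w)$ by Chebyshev's inequality.
- *$\theta-X_j>w$.* Let $Y=X_{j+1}-X_j$. It is binomial with mean $\mu=4\sqrt k/R\le w/2$. The event requires $Y>2\mu$ and $\theta-Y\le X_j<\theta$. Given $Y\le k/2$, the latter has probability $O(Y/\sqrt k)$. Moreover, $\mathbb E[Y\mathbf 1[Y>2\mu]]\le2\operatorname{Var}(Y)/\mu\le2$ and $\Pr[Y>k/2]\le16\mu/k^2$. So the sum over $j$ is again $O(R/\sqrt k)$.

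This proves the claim. For a large enough constant $\lambda$, a good copy thus misses $x$ with probability at most $k^{-1/(2r)}$. With probability $0.99$, at least $4r$ of the $O(r)$ copies are good. These miss some element of $A$ with probability at most $k\cdot k^{-2}$. Each copy makes $O(rT)$ queries, which completes the proof of Theorem 2.

## 4 Energy of a State

In this section, we analyse a single round of queries. Fix disjoint sets $N_1,\dots,N_k\subseteq[n]$ of size $M$. We consider only inputs $A=\{s_1,\dots,s_k\}$ with $s_i\in N_i$.

A *box* is a product $C=C_1\times\cdots\times C_k$ of non-empty sets $C_i\subseteq N_i$. A *state* is a function $\Psi$ from $C$ to a finite-dimensional Hilbert space, with $\|\Psi\|^2=\sum_s\|\Psi(s)\|^2$. Functions of $s$ act on states by multiplication. Let $E_i$ be the orthogonal projector that averages over $s_i\in C_i$. The *energy* of $\Psi$ is $e(\Psi)=\sum_ie_i(\Psi)$, where
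$$e_i(\Psi)=\|(I-E_i)\Psi\|^2=\frac1{2|C_i|}\sum_{s,s'}\|\Psi(s)-\Psi(s')\|^2,$$
and the sum is over ordered pairs that agree outside coordinate $i$.

Input-independent unitaries preserve the energy. If $\{\Pi_o\}$ is a projective measurement and $\phi_o(s)=\|\Pi_o\Psi(s)\|$, then the triangle inequality gives
$$\sum_oe_i(\phi_o)\le e_i(\Psi).\tag{3}$$

For a query set $S$, we use the following notation, leaving $S$ implicit:
$$y_i=\mathbf 1[s_i\in S],\qquad p_i=\frac{|S\cap C_i|}{|C_i|},\qquad v_i=p_i(1-p_i),\qquad\sigma^2=\sum_iv_i,$$
$$X=\sum_iy_i=|S\cap A|,\qquad X_{-i}=X-y_i.$$

A tuple of sets cuts each $C_i$ into *atoms*, two elements being in the same atom if they belong to the same sets. Let $F_i$ average over the atom containing $s_i$. Then $D_i=F_i-E_i$ is an orthogonal projector, and
$$e_i(\Psi)=\|D_i\Psi\|^2+\|(I-F_i)\Psi\|^2.$$
We call $V(\Psi)=\sum_i\|D_i\Psi\|^2$ the *visible energy*. For a tuple consisting of one set $S$, we denote it by $V_S(\Psi)$. Adding sets to the tuple cannot decrease the visible energy.

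The following anti-concentration estimate involves only the visible energy. The total energy may be much larger.

**Lemma 3.** *For every state $\Psi$, set $S$ and integer $x$,*
$$\sum_iv_i\big\|\mathbf 1[X_{-i}=x]E_i\Psi\big\|^2\le4\sigma\|\Psi\|\sqrt{\|\Psi\|^2+V_S(\Psi)}.$$

*Proof.* Write $V=V_S(\Psi)$, $\chi_i=y_i-p_i$, $a_i=E_i\chi_i$ and $a=\sum_ia_i$. Then $a_ia_i^*=v_iE_i$ and $a_i^*a_i=v_iD_i$. By the Cauchy–Schwarz inequality,
$$\|a\Psi\|\le\sum_i\sqrt{v_i}\,\|D_i\Psi\|\le\sigma\sqrt V.$$
Operators on different coordinates commute, so $aa^*-a^*a=\sum_iv_i(E_i-D_i)\preceq\sigma^2I$. Hence $\|a^*\Psi\|^2\le\sigma^2(\|\Psi\|^2+V)$.

Let $Z=\mathbf 1[X>x]$ and $B_i=\mathbf 1[X_{-i}=x]$, so that $Z=\mathbf 1[X_{-i}>x]+y_iB_i$. Using $\chi_i^2=v_i+(1-2p_i)\chi_i$, we get
$$a_iZ-Za_i=B_i(E_i\chi_i^2-\chi_iE_i\chi_i)=B_i\big(v_iE_i+(1-2p_i)a_i-v_iD_i\big).$$
Sum over $i$ and take the expectation in $\Psi$. This gives
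$$\sum_iv_i\|B_iE_i\Psi\|^2\le\|\Psi\|\Big(\|a^*\Psi\|+\|a\Psi\|+\sum_i(\sqrt{v_i}+v_i)\|D_i\Psi\|\Big).$$
The last sum is at most $2\sigma\sqrt V$, and the lemma follows. ∎

Just before a round of width $T$, a state has the form $\Psi=\sum_q|q\rangle\otimes\Psi_q$. The operators $F_i$ and $D_i$ are now controlled by the tuple $q$. The symbol $\sum_{q,S}$ denotes summation over $q$ and over its $T$ sets. If $\|\Psi\|=1$, the Cauchy–Schwarz inequality gives
$$\sum_{q,S}\|\Psi_q\|\sqrt{\|\Psi_q\|^2+V_S(\Psi_q)}\le T\sqrt{1+V(\Psi)}.\tag{4}$$

We allow a more general kind of query, which appends a real unit vector $g_S(X)$ to the state. The true oracle is the case $g_S(x)=(-1)^{h(x)}$.

**Lemma 4.** *If $\Psi'$ is obtained from $\Psi$ by a round of such queries, then*
$$e(\Psi')\le e(\Psi)+V(\Psi)+2\sum_{q,S}\sum_x\|g_S(x+1)-g_S(x)\|^2\sum_iv_i\big\|\mathbf 1[X_{-i}=x]E_i\Psi_q\big\|^2.$$

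*Proof.* It suffices to consider one value of $q$. Then $\Psi'=\Psi\otimes g$, where $g$ is the tensor product of the $T$ vectors $g_S(X)$. As $g$ is constant on atoms, appending it commutes with $F_i$. Therefore $\|(I-F_i)\Psi'\|=\|(I-F_i)\Psi\|$, and
$$\|D_i\Psi'\|^2=\big\|D_i\big((E_i\Psi+D_i\Psi)\otimes g\big)\big\|^2\le2\sum_s\|E_i\Psi(s)\|^2\operatorname{Var}_i(g)+2\|D_i\Psi\|^2.$$
Here $\operatorname{Var}_i$ is the variance over a uniform $s_i\in C_i$, with the other coordinates fixed.

For a random real unit vector $g$ with an independent copy $g'$, the variance is $\mathbb E[1-\langle g,g'\rangle]$. Also, $1-\prod_lb_l\le\sum_l(1-b_l)$ for $b_l\in[-1,1]$. Hence
$$\operatorname{Var}_i(g)\le\sum_S\operatorname{Var}_i(g_S)=\sum_Sv_i\|g_S(X_{-i}+1)-g_S(X_{-i})\|^2.$$
Summing over $i$ finishes the proof. ∎

**Soft rounds.** Let $h$ be majority and $0<\varepsilon\le1$. For a set $S$, put $W=\max\{1,\varepsilon\sigma\}$. Let $\rho(x)$ be the number $\frac12+(x-\theta+\frac12)/W$, truncated to $[0,1]$. A *soft round with parameter $\varepsilon$* uses
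$$g_S(x)=\big(\cos\pi\rho(x),\ \sin\pi\rho(x)\big).$$
We identify the exact round with the one that uses $(-1)^{h(x)}(1,0)$.

Call $S$ *near* if $0<\rho(X)<1$. This is possible only when $\varepsilon\sigma>1$. On a set that is not near, the soft and the exact query agree.

Define functions $\zeta_i(q,s)$ as follows. If no set of $q$ is near, let $\zeta_i=0$. Otherwise, let $\zeta_i=v_i/(\varepsilon\sigma)^2$, computed for the first near set. Then $0\le\zeta_i\le1/4$, and $\zeta_i$ commutes with $F_i$. For a unit state $\Psi$, the probability that some set is near is
$$\eta=\varepsilon^2\sum_i\|\sqrt{\zeta_i}\,\Psi\|^2.\tag{5}$$

**Lemma 5.** *Let $\Psi$ be a unit state before a round of width $T$, and $V=V(\Psi)$. Let $\Psi'$ and $\Psi''$ be the results of the soft and the exact round. Then:*

*(a) $e(\Psi')\le e(\Psi)+V+80\,T\sqrt{1+V}/\varepsilon$;*

*(b) $\|\Psi'-\Psi''\|\le2\sqrt\eta$;*

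*(c) $\sum_i\|\sqrt{\zeta_i}E_i\Psi\|^2\le12\,T\sqrt{1+V}/\varepsilon$.*

*Proof.* The increments of $\rho$ are at most $1/W$, and their sum is at most 1. So $\sum_x\|g_S(x+1)-g_S(x)\|^2\le\pi^2/W$. Since $\sigma/W\le1/\varepsilon$ and $8\pi^2<80$, part (a) follows from Lemmas 3 and 4 and inequality (4).

Part (b) holds because the two rounds agree unless some set is near.

For (c), consider a set $S$ with $\varepsilon\sigma>1$. When it is near, every $X_{-i}$ lies in a fixed set of at most $W+2\le3\varepsilon\sigma$ integers. By Lemma 3, the contribution of the pair $(q,S)$ is at most
$$\frac{3\varepsilon\sigma}{(\varepsilon\sigma)^2}\cdot4\sigma\|\Psi_q\|\sqrt{\|\Psi_q\|^2+V_S(\Psi_q)}.$$
Now apply (4). ∎

## 5 Lower Bound for the Majority Function

The goal of this section is our main result.

**Theorem 6.** *There is an absolute constant $c$ such that, if $h$ is majority and $n\ge2^{ck^3}$, then $H_r(L_h^n)=\Omega(k^{1/(2r)})$ for all $r\ge1$.*

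Let the algorithm have cost $Q$. We may assume that $Q\le k$. Put
$$\gamma=\frac{2^{-k}}{12k^2},\qquad M=\big\lceil200\,\gamma^{-8k^2}\big\rceil=2^{O(k^3)},$$
and choose $s$ uniformly from $N_1\times\cdots\times N_k$. Fixing the random choices made outside the blocks, we may assume that the algorithm is a deterministic tree of blocks. It outputs $s$ with probability at least $2/3$.

**The potential.** We describe an experiment in which an observer sees the outcomes of the algorithm and some additional information about $s$. The algorithm itself makes no use of this information. The observer maintains:

- the posterior distribution $\nu$ of $s$, and a box $C$ containing its support;
- a set $J\subseteq[k]$ of *free* indices, with $|C_i|=1$ for $i\notin J$;
- a counter $t\le8k^2$, with $|C_i|\ge M\gamma^t$ for $i\in J$.

Initially $C_i=N_i$, $J=[k]$ and $t=0$. We regard $\phi=\sqrt\nu$ as a unit state on $C$, and define
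$$\Phi=e(\phi)+\frac{k-|J|}2+\frac t{8k}.$$
The initial value of $\Phi$ is 0.

A small potential prevents the observer from guessing $s$. Indeed, let $\hat s$ be any guess. For $i\in J$, decomposing $\phi=E_i\phi+(I-E_i)\phi$ gives
$$\Pr_\nu[s_i=\hat s_i]\le\frac2{|C_i|}+2e_i(\phi)\le\frac1{100}+2e_i(\phi).$$
For $i\notin J$ the probability is at most 1. Summing over $i$, we obtain
$$k\Pr_\nu[s=\hat s]\le2\Phi+\frac k{100}.\tag{6}$$

**Tests.** Let $\psi(s)$, for $s\in C$, be a unit vector with query registers of width at most $k$. A *weak test* on $\psi$ consists of the following steps.

1. Prepare a fresh copy of $\psi(s)$ and measure its query registers, obtaining a tuple $q$.
2. For each $i$, reveal the atom of $q$ that contains $s_i$, and make it the new $C_i$.
3. Call this atom *tiny* if it is less than a $\gamma$ fraction of the old $C_i$. If $i\in J$ and the atom is tiny, *fix* $i$: reveal $s_i$, put $C_i=\{s_i\}$, and remove $i$ from $J$.
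4. Increase $t$ by one.

A *strong test with parameter $\varepsilon$* does the same, but in addition fixes each $i\in J$ independently with probability $\zeta_i$. The value of $\zeta_i$ is computed for the old box, and it is determined by $q$ and the revealed atoms. Tests are part of the analysis only, and need not be implementable by queries.

Call a test *useful* if it strictly decreases the expected potential.

**Lemma 7.** *Let $\Psi=\phi\psi$, $G=e(\Psi)-e(\phi)$ and $V=V(\Psi)$, and let $T$ be the width. If the weak test on $\psi$ is not useful, then*
$$V\le4G+1/k.$$
*If the strong test with parameter $\varepsilon$ is not useful either, then*
$$\eta\le48\,T\varepsilon\sqrt{1+V}+\varepsilon^2(4G+1).$$

We first derive the theorem and then prove the lemma.

*Proof of Theorem 6.* Consider a block with widths $T_1,\dots,T_m$, where $m\le r$, and let $Q_b=\sum_jT_j$. Define
$$\delta=\frac{Q_b}{8\cdot10^5\,m^2Q},\qquad\Lambda_0=1,\qquad\varepsilon_j=\frac\delta{T_j\Lambda_{j-1}},\qquad\Lambda_j^2=\frac{165\,T_j^2}\delta\Lambda_{j-1}^2.$$
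The *soft block* is obtained by replacing round $j$ with the soft round with parameter $\varepsilon_j$, defined for the current box. The appended qubits are not measured. Let $\psi_j(s)$ be its state just before round $j$, and let $\psi_{m+1}(s)$ be its final state.

The experiment proceeds as follows. Before each block, we look for a useful test among the weak tests on $\psi_j$ and the strong tests on $\psi_j$ with parameter $\varepsilon_j$, for $j\le m$. If there is one, we perform it, recompute the soft block for the new box, and look again. If there is none, we run the soft block and give its outcome to the algorithm.

If $t$ reaches $8k^2$, we freeze $\Phi$ and run all remaining blocks exactly. In that case $\Phi\ge k$, so (6) remains true.

*One block.* Suppose no test is useful, and let $G_j=e(\phi\psi_{j+1})-e(\phi)$. By (3), $G_j\ge0$. We show by induction that $1+G_j\le\Lambda_j^2$.

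As $\psi_1$ does not depend on $s$, we have $G_0=0$. Assume the claim for $j-1$, and apply Lemma 7 to $\psi_j$. It gives $1+V\le4\Lambda_{j-1}^2$. It also shows that the probability of a near set in round $j$ satisfies
$$\eta_j\le96\delta+4\delta^2\le100\delta.\tag{7}$$
By Lemma 5(a),
$$1+G_j\le5\Lambda_{j-1}^2+160\,T_j^2\Lambda_{j-1}^2/\delta\le\Lambda_j^2,$$
which completes the induction.

By (3), running the soft block increases the expected potential by at most $G_m$. Let $c_1=165\cdot8\cdot10^5$. The AM–GM inequality gives $\prod_jT_j\le(Q_b/m)^m$, so
$$G_m\le\Lambda_m^2\le(c_1QQ_b)^m\le(c_1Q^2)^r\,\frac{Q_b}Q.$$
Tests do not increase the expected potential, and $\sum_bQ_b\le Q$ on every branch. Therefore, at the end of the experiment,
$$\mathbb E[\Phi]\le(c_1Q^2)^r.\tag{8}$$

*The error of softening.* Let $\psi^{\rm ex}(s)$ be the final state of the exact block. The hybrid argument [4], Lemma 5(b) and (7) give
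$$\mathbb E_{s\sim\nu}\|\psi_{m+1}(s)-\psi^{\rm ex}(s)\|^2\le\Big(\sum_{j=1}^m2\sqrt{\eta_j}\Big)^2\le400\,m^2\delta.$$
For a given $s$, the quantity $d$ of Lemma 1 for the two outcome distributions is at most half the squared distance between the states. So its expectation, given the observer's history, is at most $200m^2\delta=Q_b/(4000Q)$.

We apply Lemma 1 to processes whose past consists of $s$ and the observer's history. The second process is our experiment. The first performs the same tests, but runs the blocks exactly. On pasts that are impossible in our experiment, we let both processes finish the algorithm exactly.

Since the algorithm ignores the tests, it is correct in the first process with probability at least $2/3$. The expected sum of $d$ in the second process is at most $1/4000$. Hence the algorithm is correct in our experiment with probability at least $2/3-0.15>1/2$.

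Combining this with (6) and (8), we get $k/2\le2(c_1Q^2)^r+k/100$. Thus $Q\ge k^{1/(2r)}/\sqrt{5c_1}$. ∎

*Proof of Lemma 7.* We treat both tests together, setting $\zeta_i=0$ for the weak one. Let $\tau_i$ be the indicator that the atom of $s_i$ is tiny. An index $i\in J$ is fixed with probability $z_i=\zeta_i+(1-\zeta_i)\tau_i$. This function depends only on $q$ and the atoms, so it commutes with $F_i$.

After steps 1 and 2, the unnormalised square root of the posterior is the function $\|\Psi_q(s)\|$, restricted to the new box. By (3), its $i$-th energy is at most the squared norm of $(I-F_i)\Psi_q$ on that box. Fixing other indices splits the box without cutting any line in direction $i$, so it preserves the expected $i$-th energy. Fixing $i$ replaces this energy by $1/2$ in the potential. Hence the expected contribution of $i\in J$ to the new potential is at most
$$\Big\langle\Psi,\Big((1-z_i)(I-F_i)+\frac{z_i}2\Big)\Psi\Big\rangle=e_i(\Psi)-\|D_i\Psi\|^2+\big\langle\Psi,z_i(F_i-\tfrac12)\Psi\big\rangle.$$

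We have $z_i(F_i-\frac12)\preceq\zeta_i(F_i-\frac12)+\frac12\tau_iF_i$. There are at most $2^k$ atoms, so the tiny ones cover at most a $1/(12k^2)$ fraction of $C_i$. As $E_i\Psi$ does not depend on $s_i$,
$$\|\tau_iF_i\Psi\|^2\le3\|\tau_iE_i\Psi\|^2+\frac32\|D_i\Psi\|^2\le\frac1{4k^2}+\frac32\|D_i\Psi\|^2.$$

For $i\notin J$, all of $e_i$, $D_i$ and $\zeta_i$ vanish. Summing over $i$ and adding $1/(8k)$ for the counter, we see that the expected change of $\Phi$ is at most
$$G+\frac1{4k}-\frac V4+\sum_i\|\sqrt{\zeta_i}F_i\Psi\|^2-\frac12\sum_i\|\sqrt{\zeta_i}\,\Psi\|^2.\tag{9}$$

If the weak test is not useful, (9) is non-negative with $\zeta_i=0$. This gives the first assertion.

For the strong test, the last term of (9) equals $-\eta/(2\varepsilon^2)$ by (5). Writing $F_i=E_i+D_i$, and using Lemma 5(c) and $\zeta_i\le1/4$, we get
$$\sum_i\|\sqrt{\zeta_i}F_i\Psi\|^2\le24\,T\sqrt{1+V}/\varepsilon+V/2.$$
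So non-negativity of (9) implies
$$\eta\le48\,T\varepsilon\sqrt{1+V}+\varepsilon^2\Big(2G+\frac1{2k}+\frac V2\Big).$$
The second assertion now follows from the first. ∎

## 6 Prepare-and-Measure Algorithms

At depth one, no softening is needed, and the argument applies to every symmetric function. Define
$$\operatorname{Inf}(h)=\max_{0\le p\le1}\ kp(1-p)\Pr[\mathrm{Bin}(k-1,p)\in\partial h].$$
By (1), $4\operatorname{Inf}(h)$ is the largest expected size of a biased Fourier sample. It is $\Theta(1)$ for OR, and $\Theta(\sqrt k)$ for majority and exact-half.

**Theorem 8.** *Let $h$ be a non-constant symmetric function of $k\ge2$ bits, and let $n\ge2^{ck^3}$, with $c$ as in Theorem 6. Then*
$$\Omega\Big(\frac k{\operatorname{Inf}(h)}\Big)\le H_1(L_h^n)\le P_1(L_h^n)\le O\Big(\frac{k\log k}{\operatorname{Inf}(h)}\Big).$$
*The upper bound holds for all $n\ge k$.*

The upper bound follows by repeating the best biased Fourier sampling in parallel. For the lower bound, we first show that unequal biases do not help.

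We use two inequalities of Hoeffding [12, Theorems 3 and 4]. Let $X$ be a sum of $k$ independent Bernoulli variables with $\mathbb EX=\mu$, and let $Y=\mathrm{Bin}(k,\mu/k)$. Then $\mathbb Eg(X)\le\mathbb Eg(Y)$ for every convex $g$, and $\Pr[X>x]\le\Pr[Y>x]$ for every integer $x\ge\mu$.

**Lemma 9.** *For independent Bernoulli variables $y_1,\dots,y_k$ with arbitrary means $p_i$,*
$$\sum_ip_i(1-p_i)\Pr[X_{-i}\in\partial h]\le\operatorname{Inf}(h).$$
*Also, $\operatorname{Inf}(h)\ge1/4$.*

*Proof.* For an integer $x$,
$$\sum_ip_i(1-p_i)\Pr[X_{-i}=x]=\mathbb E\big[(X-\mu)\mathbf 1[X>x]\big].\tag{10}$$
It suffices to show that this does not decrease when every $p_i$ is replaced by $\mu/k$.

- If $x\ge\mu$, it equals $\mathbb E(X-x)_++(x-\mu)\Pr[X>x]$, and we apply both of Hoeffding's inequalities.
- If $x\le\mu-1$, we complement all the variables and use the previous case.
- If $\mu-1<x<\mu$, it equals $\mathbb E(X-\mu)_+$, and we apply the first inequality.

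For the last claim, take $x\in\partial h$ and $p_i=(x+\frac12)/k$ for all $i$. Then (10) equals $\frac12\mathbb E|X-\mu|\ge\frac14$. ∎

This yields a replacement for Lemma 3.

**Lemma 10.** *For every state $\Psi$ and set $S$,*
$$\sum_iv_i\big\|\mathbf 1[X_{-i}\in\partial h]E_i\Psi\big\|^2\le2\operatorname{Inf}(h)\|\Psi\|^2+\frac k2V_S(\Psi).$$

*Proof.* Take $F_i$ and $D_i$ for the single set $S$, and put $B_i=\mathbf 1[X_{-i}\in\partial h]$. Let
$$\Pi=\prod_i(I-D_i)=\sum_{U\subseteq[k]}\Pi_U,\qquad\Pi_U=\prod_{j\in U}(I-F_j)\prod_{j\notin U}E_j.$$
The $D_i$ are commuting projectors, so $\|\Psi-\Pi\Psi\|^2\le V_S(\Psi)$. As $\sum_iv_i\le k/4$, it suffices to prove
$$\sum_iv_i\|B_iE_i\Pi\Psi\|^2\le\operatorname{Inf}(h)\|\Pi\Psi\|^2.$$

The operator $B_i$ commutes with every $F_j$. So $B_iE_i\Pi_U\Psi$ lies in the range of $\prod_{j\in U}(I-F_j)\prod_{j\notin U}F_j$, and these ranges are orthogonal for different $U$. We may therefore treat each $U$ separately.

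For $i\in U$, we have $E_i\Pi_U=0$. For $i\notin U$, we have $E_i\Pi_U=\Pi_U$. The state $\Pi_U\Psi$ depends only on the coordinates in $U$. Condition on these coordinates, and apply Lemma 9 with $p_j$ replaced by $y_j\in\{0,1\}$ for $j\in U$. This bounds the contribution of $U$ by $\operatorname{Inf}(h)\|\Pi_U\Psi\|^2$. ∎

*Proof of the lower bound in Theorem 8.* Since $\operatorname{Inf}(h)\ge1/4$, we may assume $Q\le k$. Run the experiment of Section 5 with exact blocks and weak tests only. Inequality (6) and the first part of Lemma 7 do not depend on $h$.

The state before the only round of a block is independent of $s$, so $G=0$. When the block is run, we therefore have $V\le1/k$. By (3) and Lemmas 4 and 10, a block of width $T$ increases the expected potential by at most
$$\frac1k+8T\Big(2\operatorname{Inf}(h)+\frac12\Big)\le36\,T\operatorname{Inf}(h).$$
Now (6) gives $2k/3\le72\,Q\operatorname{Inf}(h)+k/100$. ∎

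## 7 Further Observations

For a single block, no tests are needed. This allows us to take $n=2k$, and to gain a factor of $r$.

**Theorem 11.** *Let $h$ be majority, $n\ge2k$ and $1\le r\le\frac12\ln k$. Then $P_r(L_h^n)=\Omega(rk^{1/(2r)})$.*

*Proof.* We may assume that $k$ is large. Take $M=2$, the full box, and the uniform distribution. Let $\mathcal N=\sum_i(I-E_i)$, so that $e(\Psi)=\langle\Psi,\mathcal N\Psi\rangle$. Its eigenspaces are the Fourier levels of the Boolean cube. For $a\ge0$, let $\Pi_a$ project onto the eigenvalues with $4^a\le1+\mathcal N<4^{a+1}$.

Let $O$ be an exact round of width $T$. We claim that
$$\|\Pi_bO\Pi_a\|\le\min\Big\{1,\ 28\sqrt{T2^{a-b}}\Big\}.\tag{11}$$
Only the case $b\ge a$ needs proof. Let $\Psi$ be a unit state in the range of $\Pi_a$, so that $1+V\le1+e(\Psi)<4^{a+1}$. Let $\Psi'$ be the result of the soft round with $\varepsilon=2^{-b}$. By Lemma 5(a),
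$$\|\Pi_b\Psi'\|^2\le4^{-b}(1+e(\Psi'))\le168\,T2^{a-b}.$$
By (5) and Lemma 5(c),
$$\eta\le24\,T\varepsilon\sqrt{1+V}+\varepsilon^2e(\Psi)/2\le50\,T2^{a-b}.$$
Together with Lemma 5(b), this proves (11).

Let $Y=\sum_a2^{a/4}\Pi_a$. Splitting $YOY^{-1}$ into block diagonals and using (11), we get
$$\|YOY^{-1}\|\le\sum_{d\in\mathbb Z}2^{d/4}\min\Big\{1,\ 28\sqrt{T2^{-d}}\Big\}\le c_2T^{1/4}$$
for an absolute constant $c_2$. The initial state lies in the range of $\Pi_0$, and the input-independent unitaries commute with $Y$. So the final state $\Psi$ of a block with $m\le r$ rounds satisfies $\|Y\Psi\|\le\prod_{j=1}^mc_2T_j^{1/4}$.

For the opposite inequality, we use the dimension argument of [8]. Let $\Psi_0$ be the part of $\Psi$ with $\mathcal N\le k/4$. It is a combination of $L\le2^ke^{-k/8}$ characters with vector coefficients. Let $\{R_s\}$ be the output measurement. The Cauchy–Schwarz inequality gives
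$$\sum_s\|R_s\Psi_0(s)\|^2\le L2^{-k}\|\Psi_0\|^2\le e^{-k/8}.$$
The algorithm succeeds with probability at least $2/3$, so $\|\Psi-\Psi_0\|\ge1/2$. Hence $\|Y\Psi\|=\Omega(k^{1/8})$.

It follows that $c_2^{4m}\prod_jT_j=\Omega(\sqrt k)$. By the AM–GM inequality, $\sum_jT_j=\Omega(mk^{1/(2m)})$. Finally, the function $xk^{1/(2x)}$ is decreasing for $0<x\le\frac12\ln k$. ∎

The bound $\Omega(mk^{1/(2m)})$ holds for any number $m$ of rounds. Minimising over $m$ recovers the $\Omega(\log k)$ lower bound of [15], so Theorem 11 interpolates between that bound and the non-adaptive bound of [3].

## 8 Discussion

We have determined the complexity of learning majority at every constant depth, in the limit $n\to\infty$ considered in [3]. At each fixed depth $r\ge2$, classical feedback saves at most a constant factor. Several questions remain open.

Theorems 6 and 8 need $n$ to be exponential in $k^3$, because every test shrinks the box. We do not know whether they hold for $n=2k$. There, one would have to reveal the counts $|S\cap A|$ instead of the atoms, and the posterior would no longer be supported on a box.

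For growing $r$, our upper and lower bounds differ by a factor $O(r^2)$ with feedback. Without feedback they differ by a factor $O(r)$ in the range $2\le r\le\frac12\ln k$. For $r=1$ without feedback, the gap between $\sqrt k$ and $\sqrt k\log k$ left in [3] is still open.

Finally, Theorem 8 covers every symmetric function, but only at depth one. It would be interesting to find the corresponding formula at depth two and beyond.

## References

[1] A. Ambainis, A. Gilyén and M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803, 2026.

[2] A. Atıcı and R. A. Servedio. Quantum algorithms for learning and testing juntas. *Quantum Information Processing*, 6(5):323–348, 2007.

[3] A. Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. *Computational Complexity*, 24(2):255–293, 2015. arXiv:1311.6777.

[4] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5):1510–1523, 1997.

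[5] E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM Journal on Computing*, 26(5):1411–1473, 1997.

[6] N.-H. Chia, K.-M. Chung and C.-Y. Lai. On the need for large quantum depth. In *Proc. of 52nd ACM STOC*, 2020.

[7] M. Coudron and S. Menda. Computations with greater quantum depth are strictly more powerful (relative to an oracle). In *Proc. of 52nd ACM STOC*, 2020.

[8] E. Farhi, J. Goldstone, S. Gutmann and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Physical Review A*, 60:4331, 1999.

[9] U. Girish, M. Sinha, A. Tal and K. Wu. The power of adaptivity in quantum query algorithms. In *Proc. of 56th ACM STOC*, 2024. arXiv:2311.16057.

[10] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. In *Proc. of 58th IEEE FOCS*, 2017.

[11] Y. Hamoudi, Q. Liu and M. Sinha. The NISQ complexity of collision finding. In *Proc. of EUROCRYPT*, 2024.

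[12] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3):713–721, 1956.

[13] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. In *Proc. of APPROX-RANDOM*, 2009.

[14] S. Jeffery, F. Magniez and R. de Wolf. Optimal parallel quantum query algorithms. *Algorithmica*, 79(2):509–529, 2017.

[15] A. Krivcenko, T. Nguyen and R. de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331, 2026.

[16] A. Montanaro and C. Shao. Quantum algorithms for learning a hidden graph and beyond. arXiv:2011.08611, 2020.

[17] C. R. Putnam. *Commutation Properties of Hilbert Space Operators and Related Topics*. Springer, 1967.

[18] X. Sun and Y. Zheng. Hybrid decision trees: longer quantum time is strictly more powerful. arXiv:1911.13091, 2019.

[19] C. Zalka. Grover's quantum searching algorithm is optimal. *Physical Review A*, 60(4):2746, 1999.
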